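# Short Proofs of the Disjointness of Maximal Meaningful Events on a Line

Claude

*Autonomous unpublished manuscript*

**Abstract**

Desolneux, Moisan and Morel stated the principle that maximal meaningful structures do not meet, and established it in the large deviations framework for alignments and for histograms. We give short proofs of both results. For alignments with precision $p<1/2$, the concavity of the level lines of the binomial tail for long segments comes from comparing two variances. For histograms ranked by relative entropy, the disjointness of maximal meaningful intervals comes from the concavity of the logarithm. We then remove the asymptotic restriction for alignments: if $p<1/2$, the level lines of the interpolated tail are concave wherever it is less than $1/2$. This proves the two conjectures of these authors, and shows that distinct maximal segments of one line are disjoint, whatever their lengths.

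## 1 Introduction

In [4], Desolneux, Moisan and Morel rank the geometric events of an image by how unlikely they would be in noise. An event is *maximal* if it is the best one among those which it contains or which contain it. The definition only compares nested events, so it does not obviously prevent two maximal events from overlapping. The main result of [4] is that, in the large deviations framework, they do not. It has two parts. (We follow the numbering of the preprint of [4].)

• **Alignments.** Disjointness is reduced to an inequality on the binomial tail (Conjecture 1), and this inequality to the concavity of the level lines of the tail (Conjecture 2). The concavity is then obtained for the large deviations estimate (Theorem 3), and for the true tail when the segments are long (Theorem 4). The last result rests on a precise estimate of the tail and on an equivalent of the second derivative of its level lines (Propositions 13 and 14). Their proofs are deferred to a separate preprint, which we have not consulted.

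• **Histograms.** Maximal meaningful intervals are shown to be disjoint (Theorem 5 and Proposition 16). The proof computes the Hessian of the relative entropy, extends convexity to its one-sided version, and ends with an argument of plane geometry.

We prove both parts from the definitions. For alignments, no estimate of the tail itself is needed. The second derivative of its logarithm along a line is a difference of two variances. One is explicit and of order $1/n$, where $n$ measures the length of the segment, and the other is $O(1/n^2)$. This gives Theorem 4 of [4], together with the equivalent in its Proposition 14. For histograms, Chernoff's formula [3] reduces the theorem, strict inequality included, to the strict concavity of the logarithm. Finally, a count of sign changes proves the two conjectures themselves. We know of no earlier proof of them.

Several ingredients come from earlier work. Ordering the two overhanging pieces by density is a device of [4, Section 6.4], and the reflection in our Lemma 1 is that of [4, Lemma 4]. Describing a convex score by simpler supporting functions is usual for scan statistics (see [2]). Finner and Roters [5] determined when the incomplete Beta function is log-concave in one parameter, and Karp [7] did so by differentiating its logarithm twice. The work closest to our last section is that of Wiklund [10]. He pairs the two points at which $x^\theta(1-x)^{1-\theta}$ takes a given value, in order to prove that certain Beta probabilities cut at $\theta$ are monotone. We use the same pairing, but with a cut away from $\theta$ and at second order. We parametrize it by the formula which Wald [9] uses for the binomial sequential test, and we conclude by the sign change argument of Karlin and Novikoff [6].

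Section 2 fixes the notation. Sections 3 and 4 contain the short proofs for alignments and for histograms, and Section 5 proves the conjectures. These three sections are independent of each other.

## 2 Definitions

### 2.1 Maximal segments

Fix a precision $0<p<1/2$ and let $q=1-p$. A line is a finite sequence of points, each of which is either aligned or not. A segment $A$ is a nonempty run of consecutive points. If it has $l$ points, of which $k$ are aligned, we set

$$P(A)=\sum_{j=k}^{l}\binom lj p^jq^{l-j}.$$

The number of false alarms of $A$ is a constant multiple of $P(A)$.

**Definition 1 (maximal segment)** *A segment $A$ is maximal if $P(B)\geqslant P(A)$ for all segments $B\subset A$, and $P(B)>P(A)$ for all segments $B\supsetneq A$.*

### 2.2 The interpolated tail and its level lines

For real $0<k\leqslant l$, put $a=k$ and $b=l-k+1$. Let $X$ have the Beta density

$$f(x)=\frac{\Gamma(a+b)}{\Gamma(a)\Gamma(b)}\,x^{a-1}(1-x)^{b-1},\qquad 0<x<1,$$

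and define $\tilde P(k,l)=\int_0^pf$. We also set $\tilde P(0,l)=1$, which is the limit as $k\to0$. At integer points, $\tilde P$ is the binomial tail. The formula defines a smooth function for all $a,b>0$, so we may differentiate it on $k=l$ as well.

We say that $\tilde P$ has *negative curvature* at $(k,l)$ if its level line through this point is locally a graph $k=\kappa(l)$ with $\kappa''(l)<0$. Conjecture 2 of [4] asserts this on

$$D_p=\{(k,l):\ p(l-1)+1\leqslant k\leqslant l\}.$$

Let $g_\theta(x)=\theta\ln x+(1-\theta)\ln(1-x)$ for $0\leqslant\theta\leqslant1$. Moving $(k,l)$ in the direction $(\theta,1)$ multiplies the density by an exponential of $g_\theta$:

$$\tilde P(k+\theta t,l+t)=\frac{\int_0^p e^{tg_\theta}f}{\int_0^1 e^{tg_\theta}f}.\tag{1}$$

Call $\varphi_\theta(t)$ the logarithm of (1). If $\partial_k\tilde P\ne0$ and $\varphi_\theta'(0)=0$, implicit differentiation gives

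$$\kappa'(l)=\theta,\qquad \kappa''(l)=-\frac{\varphi_\theta''(0)}{\partial_k\ln\tilde P}.\tag{2}$$

## 3 Alignments in the large deviations framework

For $p<r<1$, we write

$$h=r\ln\frac rp+(1-r)\ln\frac{1-r}{q}>0,\qquad \lambda=\frac{dh}{dr}=\ln\frac{rq}{(1-r)p}>0 .$$

**Theorem 1 (negative curvature for long segments)** *As the real number $n$ tends to $+\infty$, the level line of $\tilde P$ through $(rn+1,n+1)$ satisfies at this point*

$$\kappa''\sim-\frac{h^2}{n\,r(1-r)\lambda^3},\tag{3}$$

*uniformly for $r$ in compact subsets of $]p,1[$. Hence there is a continuous map $L:\,]p,1[\,\to\mathbb R$ such that $\tilde P$ has negative curvature at $(rn+1,n+1)$ whenever $p<r<1$ and $n\geqslant L(r)$.*

**Proof :** All estimates below are uniform for $\theta\in[0,1]$ and $r$ in a compact subset of $]p,1[$. With $T=g_\theta(X)$, formula (1) gives

$$\varphi_\theta'(0)=E(T\mid X\leqslant p)-E(T),\qquad \varphi_\theta''(0)=\operatorname{Var}(T\mid X\leqslant p)-\operatorname{Var}(T).$$

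We first bound the conditional terms. On $]0,p]$ we have

$$\frac{xf'(x)}{f(x)}=n\,\frac{r-x}{1-x}\geqslant c:=n(r-p),$$

so that $f(xe^{-s})\leqslant e^{-cs}f(x)$ for $s\geqslant0$. Integrating in $x$ shows that, given $X\leqslant p$, the variable $\ln(p/X)$ exceeds $s$ with probability at most $e^{-cs}$. Moreover $|xg_\theta'(x)|=|\theta-x|/(1-x)\leqslant1$ on $]0,p]$, so $|T-g_\theta(p)|\leqslant\ln(p/X)$ when $X\leqslant p$. Therefore

$$E(T\mid X\leqslant p)=g_\theta(p)+O(n^{-1}),\qquad \operatorname{Var}(T\mid X\leqslant p)\leqslant 2/c^2=O(n^{-2}).$$

The unconditional terms are derivatives of the logarithm of the Beta integral, at $a=rn+1$ and $b=(1-r)n+1$. The function $\psi=\Gamma'/\Gamma$ satisfies $\psi(x)=\ln x+O(x^{-1})$ and $\psi'(x)=x^{-1}+O(x^{-2})$ as $x\to\infty$ (see [1, 6.3.18 and 6.4.12]). Thus

$$E(T)=\theta\psi(a)+(1-\theta)\psi(b)-\psi(a+b)=g_\theta(r)+O(n^{-1}),$$

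$$\operatorname{Var}(T)=\theta^2\psi'(a)+(1-\theta)^2\psi'(b)-\psi'(a+b)=\frac{(r-\theta)^2}{n\,r(1-r)}+O(n^{-2}).$$

Since $g_\theta(p)-g_\theta(r)=(r-\theta)\lambda-h$, we obtain

$$\varphi_\theta'(0)=(r-\theta)\lambda-h+O(n^{-1}),\qquad \varphi_\theta''(0)=-\frac{(r-\theta)^2}{n\,r(1-r)}+O(n^{-2}).$$

Now $\varphi_\theta'(0)=\theta\,\partial_k\ln\tilde P+\partial_l\ln\tilde P$. So $\partial_k\ln\tilde P\to-\lambda$, and the slope of the level line tends to $r-h/\lambda$. This limit lies in $]0,r[$, because $r\lambda-h=\ln\frac q{1-r}>0$. Substituting in (2) gives (3).

Finally, (3) provides a valid threshold for $n$ on each compact subinterval of $]p,1[$. Take a locally finite cover by such intervals, and let $L$ be a continuous piecewise affine function which exceeds the threshold on each of them. □

**Remark :** For the large deviations estimate $-l\,h(k/l)$ of $\ln\tilde P$, formula (3) is exact on $pl<k<l$, with $n$ replaced by $l$. Indeed, along a level line the ratio $r=k/l$ satisfies $r'=-h/(l\lambda)$. Hence $\kappa'=r-h/\lambda$, and $\kappa''=hr'/(r(1-r)\lambda^2)=-h^2/(l\,r(1-r)\lambda^3)$. This is Theorem 3 of [4].

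## 4 Intervals of a histogram

Consider a histogram of $M$ samples on $m$ bins. For a set $I$ of bins, let $r(I)$ be its proportion of the samples and $p(I)$ its proportion of the bins. The relative entropy of an interval $I$ is $H(I)=0$ if $r(I)\leqslant p(I)$, and otherwise

$$H(I)=r(I)\ln\frac{r(I)}{p(I)}+(1-r(I))\ln\frac{1-r(I)}{1-p(I)},$$

with $0\ln0=0$.

**Definition 2 (maximal meaningful interval)** *An interval $I$ is meaningful if $H(I)>\frac1M\ln\frac{m(m+1)}{2\varepsilon}$, where $0<\varepsilon\leqslant1$ is fixed. It is maximal meaningful if, in addition, $H(J)\leqslant H(I)$ for all intervals $J\subset I$, and $H(J)<H(I)$ for all intervals $J\supsetneq I$.*

A meaningful interval has $H(I)>0$. We shall use Chernoff's formula

$$H(I)=\sup_{\tau\geqslant0}H_\tau(I),\qquad H_\tau(I)=\tau\,r(I)-\ln\big(1+(e^\tau-1)\,p(I)\big).$$

To check it, write $r,p$ for $r(I),p(I)$ and note that $H_\tau(I)$ is concave in $\tau$. The supremum is reached at $\tau=0$ if $r\leqslant p$, at $\tau=\ln\frac{r(1-p)}{(1-r)p}>0$ if $p<r<1$, and as $\tau\to\infty$ if $r=1$.

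**Theorem 2 (union and intersection)** *Let $I_1,I_2$ be intersecting intervals with $H(I_1)>0$ and $H(I_2)>0$. Then*

$$\max\big(H(I_1\cap I_2),H(I_1\cup I_2)\big)\geqslant\min\big(H(I_1),H(I_2)\big),$$

*and the inequality is strict if neither interval contains the other.*

**Proof :** The nested case is trivial. Otherwise, put $I=I_1\cap I_2$ and $J=I_1\cup I_2$. By symmetry, we may assume that the density $r/p$ of $I_1\setminus I_2$ is at most that of $I_2\setminus I_1$. With $t=p(I_1\setminus I)/p(J\setminus I)\in\,]0,1[$, this reads

$$p(I_1)=(1-t)\,p(I)+t\,p(J),\qquad r(I_1)\leqslant(1-t)\,r(I)+t\,r(J).$$

If $r(I_1)=1$, this forces $r(I)=1$, and then $H(I)=-\ln p(I)>-\ln p(I_1)=H(I_1)$. If $r(I_1)<1$, choose $\tau>0$ with $H(I_1)=H_\tau(I_1)$. Since $p(I)<p(J)$ and the logarithm is strictly concave,

$$H(I_1)=H_\tau(I_1)<(1-t)H_\tau(I)+tH_\tau(J)\leqslant\max\big(H(I),H(J)\big).\qquad\square$$

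**Corollary 1** *Two distinct maximal meaningful intervals are disjoint.*

**Proof :** By Definition 2, they are not nested. If they met, neither their union nor their intersection could have a larger entropy than either of them, contrary to Theorem 2. □

## 5 The conjectures about maximality

### 5.1 Statement and consequences

We return to alignments, with $0<p<1/2$ fixed.

**Theorem 3 (negative curvature at every length)** *Let $0<k\leqslant l$ and assume that $\tilde P(k,l)<1/2$, which is the case on $D_p$. Then:*

1. *$\tilde P$ has negative curvature at $(k,l)$, and its level line has a slope $\theta\in\,]0,1[$ there;*
2. *$\tilde P(\hat k,\hat l)<\tilde P(k,l)$ for every other point such that $0\leqslant\hat k\leqslant\hat l$ and $\hat k-k\geqslant\theta(\hat l-l)$.*

The first statement contains Conjecture 2 of [4]. The second says that a segment is improved by adding a piece of density at least $\theta$, or by removing a piece of density at most $\theta$. It yields Conjecture 1 of [4] at once.

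**Corollary 2** *Let $l_i\geqslant1$ and $0\leqslant k_i\leqslant l_i$ be real numbers, and write $Z_i=(k_i,l_i)$ for $i=0,1,2$. Then*

$$\min\big(p,\ \tilde P(Z_0),\ \tilde P(Z_0+Z_1+Z_2)\big)<\max\big(\tilde P(Z_0+Z_1),\ \tilde P(Z_0+Z_2)\big).$$

**Proof :** We may assume that $k_1/l_1\leqslant k_2/l_2$. If $\tilde P(Z_0+Z_1)\geqslant1/2$, there is nothing to prove. Otherwise, apply Theorem 3 at $Z_0+Z_1$. If $k_1\leqslant\theta l_1$, it gives $\tilde P(Z_0)<\tilde P(Z_0+Z_1)$. If not, then $k_2>\theta l_2$, and it gives $\tilde P(Z_0+Z_1+Z_2)<\tilde P(Z_0+Z_1)$. □

**Corollary 3** *Two distinct maximal segments of the same line are disjoint.*

**Proof :** Suppose that two such segments $A$ and $B$ meet. By Definition 1 they are not nested, so $P(A)$ and $P(B)$ are less than $P(A\cup B)\leqslant1$. Each of them therefore contains an aligned point, which is a segment of probability $p$. Maximality now gives

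$$\max\big(P(A),P(B)\big)\leqslant\min\big(p,\ P(A\cap B),\ P(A\cup B)\big).$$

This contradicts Corollary 2, applied to $A\cap B$, $A\setminus B$ and $B\setminus A$. □

### 5.2 Two lemmas

From now on, we write $P=\tilde P(k,l)$ and $K=(1-P)/P$.

**Lemma 1** *On $D_p$ we have $P<1/2$. At any point $0<k\leqslant l$ where $P<1/2$, we have $K>\max(1,a/b)$.*

**Proof :** The domain $D_p$ is given by $(a-1)/p\geqslant(b-1)/q\geqslant0$. On it, for $0<t<p$,

$$\frac{d}{dt}\ln\frac{f(p+t)}{f(p-t)}=\frac{2(a-1)/p}{1-t^2/p^2}-\frac{2(b-1)/q}{1-t^2/q^2}\geqslant0,$$

so that $f(p+t)\geqslant f(p-t)$. It follows that $1>\int_0^{2p}f\geqslant2P$, and that

$$\frac b{a+b}=\int_0^1(1-x)f(x)\,dx\geqslant\int_0^p\big[(q+t)+(q-t)\big]f(p-t)\,dt=2qP>P.$$

Thus $K>\max(1,a/b)$ on $D_p$. Outside $D_p$ we have $a\leqslant b$, and the claim reduces to $K>1$. □

For $0<\theta<1$ and $z>0$, we define

$$U(z)=\theta z+1-\theta-z^\theta,\qquad V(z)=zU(1/z)=(1-\theta)z+\theta-z^{1-\theta}.$$

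Both are positive for $z\ne1$. At $z=1$, both have a double zero, with second derivative $\theta(1-\theta)$. The ratio $R=U/V$ tends to $1$ as $z\to1$ and to $\theta/(1-\theta)$ as $z\to\infty$, and it satisfies $R(1/z)=1/R(z)$.

**Lemma 2** *On $]1,\infty[$ we have $R\leqslant\max\big(1,\frac\theta{1-\theta}\big)$. If $\delta>0$ and $K>1$, then $z^\delta R(z)-K$ has exactly one zero on $]1,\infty[$, where it passes from negative to positive values.*

**Proof :** If $\theta=1/2$, then $R=1$, so assume $\theta\neq1/2$. We use the rule of Descartes for real exponents [8, Part V]: a nonzero linear combination of $j$ powers of $z$ has at most $j-1$ positive zeros, counted with multiplicity. (Divide by one of the powers, differentiate, and use Rolle's theorem and induction.)

For any real $c$, the nonzero function $U-cV$ involves at most four powers and has a zero of order at least two at $1$. It thus has at most one other zero. So $R$ is injective, hence monotone, on $]1,\infty[$. This proves the bound, and also the second claim when $\theta>1/2$, since $R$ is then increasing.

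Let $\theta<1/2$. For any real $c$, the function $U-z^cV$ involves at most six powers. It is nonzero, because $R(\infty)\in\,]0,1[$. It has a zero of order at least three at $1$, and its other zeros come in pairs $z,1/z$. It thus has at most one zero in $]1,\infty[$. So $\ln R(z)/\ln z$ is injective on this interval. Being negative with limit $0$ at infinity, it is increasing. Consequently

$$\ln\big(z^\delta R(z)\big)=\ln z\cdot\Big(\delta+\frac{\ln R(z)}{\ln z}\Big)$$

is strictly increasing as soon as it is positive. It tends to $0$ at $1$ and to $+\infty$ at infinity, so it crosses $\ln K>0$ exactly once. □

### 5.3 Proof of Theorem 3

Let $\sigma(x)=(\mathbf 1_{x\leqslant p}-P)f(x)$, so that $\int_0^1\sigma=0$. By (1),

$$\tilde P(k+\theta t,l+t)-P=\frac{\int_0^1e^{tg_\theta}\sigma}{\int_0^1e^{tg_\theta}f},\qquad\text{hence}\qquad\theta\,\partial_k\tilde P+\partial_l\tilde P=\int_0^1g_\theta\,\sigma.\tag{4}$$

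At every point with $k>0$, we have $\partial_l\tilde P=\int_0^1(g_0-g_0(p))\,\sigma>0$, since the two factors have the same sign.

**Change of variable.** Fix $\theta\in\,]0,1[$. The function $g_\theta$ increases up to $x=\theta$ and then decreases, so each value $s<g_\theta(\theta)$ is taken at two points $x_1<\theta<x_2$. These pairs are

$$x_1=\frac{z^\theta-1}{z-1}=\theta-\frac{U(z)}{z-1},\qquad x_2=\frac{z-z^{1-\theta}}{z-1}=\theta+\frac{V(z)}{z-1},\qquad z>1.$$

Indeed, $x_2=z^{1-\theta}x_1$ and $1-x_2=z^{-\theta}(1-x_1)$, so $g_\theta(x_1)=g_\theta(x_2)$. Moreover $x_1$ is the slope of a chord of the concave function $z^\theta$, so it decreases from $\theta$ to $0$ as $z$ grows. In particular, $s$ is a decreasing function of $z$.

Put $w_i=f(x_i)/|g_\theta'(x_i)|$, which is proportional to $x_i^a(1-x_i)^b/|x_i-\theta|$. Then

$$\frac{w_2}{w_1}=z^\delta R(z),\qquad\text{where }\ \delta=a-\theta(a+b).$$

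Taking $s=g_\theta(x)$ as the variable, we get $\int_0^1\Phi(g_\theta)\,\sigma\,dx=\int\Phi(s)\,\nu(s)\,ds$, with

$$\nu(s)=(\mathbf 1_{x_1\leqslant p}-P)\,w_1+(\mathbf 1_{x_2\leqslant p}-P)\,w_2 .$$

In particular $\int\nu=0$. Let $s_0=g_\theta(p)$. The sign of $\nu$ is described as follows.

(a) If $s<s_0$, then $x_1<p<x_2$, so that $\nu(s)=Pw_1\big(K-z^\delta R(z)\big)$.

(b) If $s_0<s<g_\theta(\theta)$, then $x_1$ and $x_2$ lie on the same side of $p$ as $\theta$. So $\nu$ has a constant sign on this interval, which may be empty.

**The slope of the level line.** First take $\theta=a/(a+b)$, for which $\delta=0$. Lemmas 1 and 2 give $R\leqslant\max(1,a/b)<K$, so $\nu>0$ for $s<s_0$. By (b) and $\int\nu=0$, we have $\nu<0$ for $s>s_0$. Therefore

$$\theta\,\partial_k\tilde P+\partial_l\tilde P=\int(s-s_0)\,\nu(s)\,ds<0 .$$

The left-hand side is affine in $\theta$ and positive at $\theta=0$. Hence $\partial_k\tilde P<0$, and the left-hand side vanishes at some $\theta\in\,]0,a/(a+b)[$. This $\theta$ is the slope of the level line, and we keep it from now on. For it we have

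$$\delta>0,\qquad\int\nu=\int s\,\nu=0.$$

**The sign changes.** By (a), (b) and Lemma 2, the function $\nu$ is negative near $-\infty$. It changes sign at most once below $s_0$, possibly at $s_0$, and nowhere else. On the other hand, it must change sign at least twice, since it is orthogonal to all affine functions. So its signs are $-,+,-$, with changes at some $s_1<s_0$ and at $s_0$.

Let $\Phi$ be strictly convex, with $\Phi\nu$ integrable. Subtract from $\Phi$ the affine function which agrees with it at $s_1$ and $s_0$. The difference has signs $+,-,+$, and therefore

$$\int\Phi(s)\,\nu(s)\,ds<0.\tag{5}$$

**Conclusion.** The numerator in (4) vanishes at $t=0$, together with its first derivative. Hence $\varphi_\theta''(0)=P^{-1}\int s^2\nu$, which is negative by (5). Since $\partial_k\tilde P<0$, formula (2) proves the first statement.

Next, (4) and (5) with $\Phi(s)=e^{ts}$ show that $\tilde P(k+\theta t,l+t)<P$ for every $t\ne0$ such that $0<k+\theta t\leqslant l+t$. Let $(\hat k,\hat l)$ be as in the second statement, with $\hat k>0$, and put $t=(\hat k-k)/\theta$. Then $\hat l\leqslant l+t$, and since $\partial_l\tilde P>0$,

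$$\tilde P(\hat k,\hat l)\leqslant\tilde P(k+\theta t,l+t)\leqslant P.$$

The two inequalities cannot both be equalities, because $(\hat k,\hat l)\neq(k,l)$.

Finally, $\hat k=0$ cannot occur. If it did, the points $(\eta,\hat l+\eta)$ would also lie in the half-plane for all $\eta>0$, since $\theta<1$. By the previous case $\tilde P\leqslant P<1/2$ at these points, whereas $\tilde P$ tends to $1$ there as $\eta\to0$. □
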